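# Exact limits of dynamic matrix completion under Gaussian drift

Claude

*Autonomous unpublished manuscript*

**Abstract.** Past observations should make a time-varying low-rank matrix easier to complete. Xu and Davenport studied this effect when one factor is fixed and the other follows a Gaussian random walk, and proposed the weighted least squares estimator LOWEMS. We determine how much *any* estimator can gain. For Gaussian factors of rank $1\ll r\ll n$ and order $nr$ noisy entries in total, we find the exact limit of the smallest mean squared error. Both factors may drift, and each time step may contain as little as one entry. In the random walk model, $d$ time steps lower the sampling rate needed for nontrivial recovery by a factor between $d/\sqrt6$ and $d$, however strong the drift. When both factors drift, the threshold is set by the geometric mean of their correlation times. We also exhibit sampling rates at which the optimal error vanishes with the noise, while LOWEMS has an error floor for every choice of weights.

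## 1 Introduction

Let $X^1,\dots,X^d$ be $n_1\times n_2$ matrices of rank $r$. We see $m_0$ noisy entries of each,
$$y^t=\mathcal A^t(X^t)+z^t,\qquad t=1,\dots,d,$$
and wish to estimate $X^d$. Xu and Davenport [18] take $X^t=U(V^t)^T$ with $V^t$ a Gaussian random walk, and fit one rank-$r$ matrix to all the data with time-dependent weights. Their analysis suggests that slow drift saves a factor of $d$ in samples. Under fast drift their weights discard the past. They give no lower bound, and their completion bound (Theorem 3.8) is uninformative when $dm_0$ is of order $r(n_1+n_2)$.

Later work treats smooth trajectories. Zhou [20] obtains minimax rates up to logarithms, and Chen, Yang and Yao [5] bound the error of a kernel-weighted estimator. The sharper results that we know concern static matrices. They include order-optimal exact completion [9], spectral thresholds [4], and the statistical physics predictions of [10, 16], which put the onset of noiseless recovery at $r\sqrt{n_1n_2}$ entries for large $r$. Exact errors have been proved for fully observed matrices of slowly growing rank [3] and for dense measurements at proportional rank [19]. For the related problem of drifting communities, a threshold is predicted in [7].

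Here we compute the optimal error of dynamic completion as a function of the dynamics. As a first example, take $d=2$ and small noise, and let $\rho$ be the correlation between $V^1$ and $V^2$. Our results show that some estimator beats the zero matrix exactly when, asymptotically,
$$m_0>r\sqrt{\frac{n_1n_2}{2+2\rho^2}}.$$
The old observations thus save a factor of $\sqrt2$ even when $X^1$ is almost uncorrelated with $X^2$. Section 3 gives the general result, and Section 4 gives the lower bound for LOWEMS.

The proof is a cavity argument, in which a few columns are removed and then restored. It borrows the device of revealing a few variables from [13], the Gaussian behavior of random projections from [6, 15], a resolvent calculation from [1], and the comparison principle for concave maps from [11]. Two observations handle the dynamics. A change of variables makes the limiting equations concave for all the covariance kernels we consider, and rounding the observation times costs little information.

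We write $\|\cdot\|_F$ for the Frobenius norm, $\|\cdot\|$ for the Euclidean and operator norms, and $n=n_1+n_2$. Mutual information, relative entropy and quadratic Wasserstein distance are $I(\cdot\,;\cdot)$, $\mathrm{KL}$ and $W_2$. Constants $C$ do not depend on $n$ or $r$.

## 2 Problem formulation

Let $K_U,K_V$ be continuous covariance kernels on $[0,1]^2$ with strictly positive values. The entries of $U(t)\in\mathbb R^{n_1\times r}$ and $V(t)\in\mathbb R^{n_2\times r}$ are independent centered Gaussian processes with these kernels. We observe
$$y_a=X_{i_aj_a}(t_a)+z_a\quad(1\le a\le m),\qquad X(t)=U(t)V(t)^T/\sqrt r. \tag{1}$$
The positions $(i_a,j_a)$ are known and i.i.d. uniform. The noise is i.i.d. $\mathcal N(0,\sigma^2)$ with $\sigma>0$. The times $t_a$ are deterministic, and their empirical distribution converges weakly to a measure $\nu$. We take limits with
$$r\to\infty,\qquad \frac rn\to0,\qquad \frac m{n_1r}\to\alpha,\qquad \frac m{n_2r}\to\beta,\qquad 0<\alpha,\beta<\infty. \tag{2}$$
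The object of study is
$$\mathcal E_n(t)=\inf_{\hat X}\frac{\mathbb E\|\hat X-X(t)\|_F^2}{n_1n_2},$$
where the infimum is over all estimators.

The *random walk model* is the case
$$K_U=1,\qquad K_V(s,t)=\gamma_0+\gamma_1\min(s,t),\qquad \gamma_0,\gamma_1>0,$$
with $m_0=m/d$ observations at each of the times $0,\frac1{d-1},\dots,1$. Here $d\ge2$ is either fixed or tends to infinity, so $m_0=1$ is allowed. When $K_U=1$ we also allow $U/\sqrt{n_1}$ to be a uniformly random matrix with orthonormal columns. This is the model of [18], with random $U$ and $V^1$, $\sigma_1=\sigma$ and $\sigma_2^2=n_1\gamma_1/(r(d-1))$. Our lower bounds therefore also hold for the worst case over $U$ and $V^1$.

## 3 Recovery error bounds

Put $\kappa_U(t)=K_U(t,t)$, $\kappa_V(t)=K_V(t,t)$, $\kappa=\kappa_U\kappa_V$ and $\theta=\kappa/(\kappa+\sigma^2)$. Write $K_U(s,t)=\langle f_s,f_t\rangle$ for a continuous curve $f$ in a Hilbert space. For bounded $h\ge0$ define
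$$A_h=\int h(s)f_sf_s^T\,\nu(ds),\qquad F_U[h](t)=\kappa_U(t)-\langle f_t,(I+A_h)^{-1}f_t\rangle .$$
This is the variance explained at time $t$ when a scalar process with kernel $K_U$ is observed with precision $h\,d\nu$. Also let
$$(T_U\phi)(t)=\int\frac{K_U(s,t)^2}{\kappa_U(s)\kappa_U(t)}\,\theta(s)\phi(s)\,\nu(ds).$$
Define $F_V$ and $T_V$ likewise, and let $\varrho$ be the spectral radius of $T_UT_V$ on $C[0,1]$. Consider the following equations for functions $0\le p\le\kappa_U$ and $0\le q\le\kappa_V$:
$$p=F_U\Big[\frac{\alpha q}{\sigma^2+\kappa-pq}\Big],\qquad q=F_V\Big[\frac{\beta p}{\sigma^2+\kappa-pq}\Big]. \tag{3}$$

**Proposition 3.1.** *Iterating (3) from $(\kappa_U,\kappa_V)$ converges to its largest solution $(p_*,q_*)$. If $\alpha\beta\varrho\le1$, this solution is zero. Otherwise it is strictly positive and is the only nonzero solution.*

Our main result identifies this solution with the optimal error.

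**Theorem 3.2.** *Under (1) and (2), for every $t$ in the support of $\nu$,*
$$\mathcal E_n(t)\longrightarrow\mathcal E(t):=\kappa(t)-p_*(t)q_*(t).$$
*In particular, some estimator improves on the zero matrix in the limit if and only if $\lim m/m_*>1$, where*
$$m_*=r\sqrt{n_1n_2/\varrho}.$$

For a static matrix, with $K_U=K_V=1$, we get $m_*=(1+\sigma^2)r\sqrt{n_1n_2}$, in agreement with [10, 16]. We now examine how the dynamics change this.

### 3.1 Random walk setting

An estimator that uses only the last batch has threshold $m_0=r\sqrt{n_1n_2}/\theta(1)$. Using all batches gives threshold $m_0=m_*/d$. The ratio of the two is $g=d\sqrt\varrho/\theta(1)$.

**Corollary 3.3.** *In the random walk model,*
$$\varrho=\iint\frac{K_V(s,t)^2}{(\kappa_V(s)+\sigma^2)(\kappa_V(t)+\sigma^2)}\,\nu(ds)\nu(dt),$$
*and $d/\sqrt6\le g\le d$ for all $\gamma_0,\gamma_1,\sigma$. If $d\to\infty$ and then $\gamma_1\to\infty$, then $g/d\to1/\sqrt2$.*

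For nontrivial recovery, the factor $d$ suggested in [18] therefore cannot be improved. Up to a constant, it is available at every drift level. Accurate recovery behaves differently.

**Corollary 3.4.** *In the random walk model with $d$ fixed, let $\chi=\lim r(n_2+n_1/d)/m_0$. As $\sigma\to0$, we have $\mathcal E(1)=O(\sigma^2)$ if $\chi<1$, whereas $\mathcal E(1)$ stays bounded away from zero if $\chi>1$.*

Compared with the static count $r(n_1+n_2)$, the saving for square matrices is less than a factor of two, however small $\gamma_1>0$ is.

### 3.2 Setting with two drifting factors

**Corollary 3.5.** *Let $\nu$ be uniform on $[0,1]$, $K_U=e^{-|s-t|/\tau_U}$ and $K_V=e^{-|s-t|/\tau_V}$. As $\tau_U,\tau_V\to0$, at any relative rate,*
$$m_*\sim\frac{(1+\sigma^2)\,r\sqrt{n_1n_2}}{\sqrt{\tau_U\tau_V}}.$$

An entry of $X$ decorrelates within time $\min(\tau_U,\tau_V)$. Yet it suffices to collect the static number of samples once per time $\sqrt{\tau_U\tau_V}$, which can be arbitrarily longer.

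## 4 A lower bound for locally weighted smoothing

Consider the random walk model with fixed $d$ and Gaussian $U$, and index the batches by $1,\dots,d$. Given weights $w_t\ge0$ summing to one, LOWEMS minimizes
$$\mathcal L(X)=\sum_tw_t\|\mathcal A^t(X)-y^t\|^2$$
over matrices of rank at most $r$. We treat the version without an entrywise constraint, which is the one addressed by the algorithm in [18].

**Theorem 4.1.** *Assume (2), $\log^2n\le r\le\sqrt n$ and $\lim m_0/(n_1r)<1$. There are $c_0,\sigma_0>0$, depending only on $\alpha,\beta,d,\gamma_0,\gamma_1$, with the following property. Let $\sigma\le\sigma_0$, and take any deterministic weights with $w_d<1$, possibly depending on $n$. For large $n$, with probability at least $0.9$, every $X$ of rank at most $r$ with $\mathcal L(X)\le\min_{U'}\mathcal L(U'(V^d)^T)$ satisfies*
$$\|X-X^d\|_F^2\ge c_0n_1n_2.$$
*In particular, this holds for every global minimizer.*

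When $w_d=1$, the proof shows that the minimizers form an unbounded set. Together with Corollary 3.4, the theorem shows that LOWEMS loses an unbounded factor as $\sigma\to0$ whenever the limits in (2) lie strictly inside the range
$$r(n_2+n_1/d)<m_0<rn_1.$$
For the proportions $n_1=2n_2$ and $d=4$ simulated in [18], this range is $1.5\,rn_2<m_0<2rn_2$.

## 5 Conclusion

Equations (3) give the exact benefit of temporal information in matrix completion with Gaussian factors, and reweighting the least squares objective cannot always realize it. The limit is attained by the posterior mean, which uses the kernels and for which we claim no efficient algorithm. The results do not cover bounded rank.

## A Proof of Proposition 3.1

For $\lambda\ge0$, let $\Phi_\lambda$ be the map in (3) with $\lambda$ added to the arguments of $F_U$ and $F_V$. It is monotone and continuous under bounded pointwise limits. Its iterates from $(\kappa_U,\kappa_V)$ and from $0$ therefore converge to its largest and smallest fixed points.

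*Concavity.* Use the coordinates $x_1=p/(\kappa_U-p)$ and $x_2=q/(\kappa_V-q)$, which are bounded on the range of $\Phi_\lambda$. Substitution gives
$$\Phi_\lambda(x)=\big(O_U[\lambda+\alpha\kappa_V\psi(x_1,x_2)],\ O_V[\lambda+\beta\kappa_U\psi(x_2,x_1)]\big),$$
where
$$\frac1{\psi(x_1,x_2)}=\sigma^2+\frac{\sigma^2+\kappa}{x_2}+\frac\kappa{1+x_1},\qquad O_U[h](t)=\kappa_U(t)\min_{\langle w,f_t\rangle=1}\langle w,(I+A_h)w\rangle-1. \tag{4}$$
The map $O_U$ is increasing and concave, and $O_U[0]=0$. Using $O_U\ge F_U/\kappa_U$ and the choice $w=f_t/\kappa_U(t)$, we get
$$\frac{\langle f_t,A_hf_t\rangle}{\kappa_U(t)(1+\|A_h\|)}\le O_U[h](t)\le\frac{\langle f_t,A_hf_t\rangle}{\kappa_U(t)}. \tag{5}$$
Call $x$ *positive* if both coordinates are bounded and bounded away from zero. The kernels are bounded below, so by (5) every nonzero fixed point is positive.

Let $x$ be positive and $0<s<1$. By (4), $s/\psi(sx)\le1/\psi(x)-(1-s)\sigma^2$. Hence $\psi(sx)\ge s'\psi(x)$ for some constant $s'\in(s,1]$, in either order of the coordinates. Concavity of $O_U$ and $O_V$ gives
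$$\Phi_\lambda(sx)\ge s'\Phi_\lambda(x). \tag{6}$$

*Comparison.* Suppose $x$ is positive with $\Phi_\lambda(x)\ge x$, and $x'$ is a positive fixed point. Then $x'\ge x$. Otherwise, take the largest $s<1$ with $x'\ge sx$. By (6), $x'\ge\Phi_\lambda(sx)\ge s'x$, a contradiction. So there is at most one positive fixed point, and exactly one fixed point when $\lambda>0$. These arguments also apply to piecewise constant curves.

*Threshold.* For $h=\alpha\kappa_V\psi(x_1,x_2)$, the right side of (5) equals $\alpha T_U[(\kappa+\sigma^2)\psi]$, and
$$\frac{x_2}{1+x_2}\le(\kappa+\sigma^2)\psi(x_1,x_2)\le\frac{x_2}{1+(1-\theta)x_2}.$$
A positive fixed point of $\Phi_0$ thus satisfies $x_1\le(1-\eta)\alpha\beta T_UT_Vx_1$ for some $\eta>0$. Iterating gives $\alpha\beta\varrho>1$.

Conversely, let $b^2=\alpha\beta\varrho>1$. By the Krein–Rutman theorem, the compact positive operator $T_UT_V$ has an eigenfunction $\phi\ge0$ with eigenvalue $\varrho$. It is strictly positive because the kernels are. For $x=\eta(\phi,\beta T_V\phi/b)$, the lower bounds above give $\Phi_0(x)\ge(b-O(\eta))x\ge x$ when $\eta$ is small. The largest fixed point dominates $x$. ∎

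We also need stability under perturbation.

**Lemma A.1.** *Perturb $\alpha,\beta,\sigma$ and, in the uniform norm, the curves representing $K_U,K_V$. As the perturbation and $\lambda>0$ tend to zero, the fixed point of the perturbed map converges pointwise to $(p_*,q_*)$.*

*Proof.* The fixed point lies below the $k$th perturbed iterate from the top, which converges to the unperturbed one. Letting $k\to\infty$ bounds the upper limit. If the largest fixed point $x_*$ is zero, we are done. Otherwise (6) gives $\Phi_0(sx_*)\ge s'x_*$ with $s'>s$, for each $s<1$. For small perturbations, the perturbed map therefore sends $sx_*$ above itself. By comparison, its fixed point dominates $sx_*$. Let $s\to1$. ∎

## B Proof of Theorem 3.2

We use three standard facts.

**(F1)** [8, 14] Let $W$ have finite fourth moments, let $D$ be any data, and let $\zeta=\sqrt\lambda W+\mathcal N(0,I)$ with independent noise. With $\Sigma=\operatorname{Cov}(W\mid D,\zeta)$,
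$$\partial_\lambda I(W;\zeta\mid D)=\tfrac12\mathbb E\operatorname{tr}\Sigma,\qquad\partial_\lambda\mathbb E\operatorname{tr}\Sigma=-\mathbb E\|\Sigma\|_F^2.$$
In particular, $I(W;\zeta\mid D)\le\lambda\mathbb E\|W\|^2/2$.

**(F2)** [17] If $\gamma$ is Gaussian with covariance $G$, then $W_2^2(\pi,\gamma)\le2\|G\|\,\mathrm{KL}(\pi\|\gamma)$ for every law $\pi$.

**(F3)** [12] If adding a point to a Poisson process of total intensity $k$ changes a functional by at most $b$, the functional has variance at most $kb^2$.

Mutual information is always conditional on the sampling positions and the other known design variables.

We first solve a *reference model*. It has a fixed number $L$ of times, with masses $\nu_t>0$, and Gaussian factors whose rows are $u_i=(u_i^t)_t$ and $v_j=(v_j^t)_t$ in $\mathbb R^{Lr}$. Fix $\delta>0$. The data $\mathcal D$ consist of the following.

1. At each time $t$, a Poisson$(\nu_tm)$ number of observations of the form (1).
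2. *Side observations* $\sqrt{\lambda\nu_t}\,u_i^t+\mathcal N(0,I)$ and $\sqrt{\lambda\nu_t}\,v_j^t+\mathcal N(0,I)$, where $\lambda$ is uniform on $[\delta,2\delta]$ and known.
3. *Pins*: the exact values of $u_i$ at $M$ i.i.d. uniform indices, where $M$ is uniform on $\{0,\dots,M_0-1\}$ and $M_0=\lceil\sqrt{nr}\rceil$. The $v_j$ are pinned independently in the same way.

**Lemma B.1.** *In the reference model, the optimal error at time $t$ converges to $\kappa(t)-\mathbb E_\lambda[p_\lambda(t)q_\lambda(t)]$, where $(p_\lambda,q_\lambda)$ is the fixed point of $\Phi_\lambda$.*

The proof is in Appendix C. To remove the extra data, fix the target time $t$. Let $\mathcal W$ denote the factors, and let $\operatorname{err}(D)$ be the optimal normalized error for $X(t)$ given $D$.

An *$\varepsilon$-probe* is an observation $\sqrt\varepsilon X'_{ij}+\mathcal N(0,1)$ with fresh noise at a fresh uniform position. Here $X'$ is a function of $\mathcal W$ whose entries have bounded fourth moments, and $\mathbb E\|X'-X(t)\|_F^2\le\varepsilon^2n_1n_2$.

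**Lemma B.2.** *If $P$ consists of $N$ such probes, then for any data $Y,Z$,*
$$\operatorname{err}(Y,P)\le\operatorname{err}(Y,Z)+C\varepsilon+\frac{2I(Z;P\mid Y)}{\varepsilon N}.$$

*Proof.* By (F1), given any $D$, one probe carries information $\frac\varepsilon2(\operatorname{err}(D)+O(\varepsilon))$ about $\mathcal W$. The chain rule and the monotonicity of $\operatorname{err}$ give
$$I(\mathcal W;P\mid Y)\ge\tfrac{N\varepsilon}2(\operatorname{err}(Y,P)-C\varepsilon),\qquad I(\mathcal W;P\mid Y,Z)\le\tfrac{N\varepsilon}2(\operatorname{err}(Y,Z)+C\varepsilon).$$
The first information exceeds the second by at most $I(Z;P\mid Y)$. ∎

*Rounding the times.* Fix a small $\varepsilon$. Choose an open neighborhood $J$ of $t$ on which $\mathbb E\|X(s)-X(t)\|_F^2\le\varepsilon^2n_1n_2/4$. Then $\nu(J)>0$. Take $\delta$ much smaller than $\varepsilon$. For the rest of this appendix, $C$ does not depend on $\varepsilon$ or $\delta$.

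Partition $[0,1]$ into intervals on which the curves representing the kernels vary by at most $\delta$. Choose the cut points to avoid $t$ and the atoms of $\nu$. The interval containing $t$ has positive mass. Let $\bar X(s)$ be the matrix with Gaussian factors at a fixed representative of the interval containing $s$.

In the orthonormal case, realize the left factor as $U(U^TU/n_1)^{-1/2}$ with $U$ Gaussian. Its expected squared distance from $U$ is at most $\mathbb E\|U^TU-n_1I\|_F^2/n_1=r(r+1)=o(nr)$.

Write $X_a=X_{i_aj_a}(t_a)$ and define $\bar X_a$ likewise, except that $\bar X_a=0$ for the $o(m)$ times in intervals of mass zero. For large $n$ we then have $\sum_a\mathbb E(X_a-\bar X_a)^2\le C\delta^2m$. Split $z_a=z_a'+z_a''$ into independent Gaussians of variances $\sigma^2-\delta$ and $\delta$, and put
$$\bar y_a=\bar X_a+z_a',\qquad b_a=X_a-\bar X_a+z_a'',\qquad\text{so that } y=\bar y+b.$$
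Let $\zeta$ and $\Pi$ be side observations and pins for the rounded model. Then
$$I(\mathcal W;b,\zeta)\le C\delta m,\qquad I(b,\zeta;y\mid\mathcal W)=\frac m2\log\frac{\sigma^2}{\sigma^2-\delta},\qquad I(\Pi;\bar y)=o(m).$$
The first bound is (F1). For the last, condition on the unpinned vectors, which are independent of $\Pi$. Then apply (F1) to the observations that involve a pin, whose expected number is $O(mM_0/n)$. Since $I(\Pi;y)\le I(\Pi;\bar y)+I(\mathcal W;b)$, we obtain
$$I(\Pi,b,\zeta;y)\le I(\Pi;y)+I(b,\zeta;\mathcal W,y)\le C\delta m. \tag{7}$$
In each interval of positive mass, mark a fraction $\varepsilon$, rounded down, of the observations with times in $J$. For large $n$ this marks $N\ge\varepsilon\nu(J)m/2$ observations.

*Upper bound.* Turn the marked observations into probes $P$ by rescaling and adding noise. Let $Y$ be the unmarked observations, and let $Z$ consist of their $b_a$ together with $\zeta$ and $\Pi$. By Lemma B.2 and (7),
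$$\mathcal E_n(t)\le\operatorname{err}(Y,P)\le\operatorname{err}(Y,Z)+C\varepsilon+\frac{C\delta}{\varepsilon^2\nu(J)}.$$
The pair $(Y,Z)$ determines reference data with at least $(1-2\varepsilon)\nu_sm$ observations at each rounded time $s$.

*Lower bound.* Now let $Y=(\bar y,\zeta,\Pi)$ and $Z=b$. Let $P$ consist of one new probe of $\bar X(t_a)$ for each marked $a$. Conditional independence gives $I(Z;P\mid Y)\le I(\mathcal W;b)$, so
$$\mathcal E_n(t)\ge\operatorname{err}(Y,Z)\ge\operatorname{err}(Y,P)-C\varepsilon-\frac{C\delta}{\varepsilon^2\nu(J)}.$$
The pair $(Y,P)$ can be simulated from reference data with at most $(1+2\varepsilon)\nu_sm$ observations at each $s$.

The error is bounded and decreases with more observations, and Poisson counts concentrate. We may therefore compare these two datasets with reference models having parameters $(1\mp3\varepsilon)(\alpha,\beta)$ and noise variance $\sigma^2-\delta$. Replacing the target by $\bar X(t)$ costs $O(\delta)$. Let $n\to\infty$, then $\delta\to0$, then $\varepsilon\to0$. Lemmas B.1 and A.1 give the limit, and Proposition 3.1 gives the threshold. ∎

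## C Proof of Lemma B.1

Constants may now depend on all fixed parameters of the reference model. Each statement also holds with rows and columns exchanged.

A *block* is a set $S$ of at most $C_0r$ columns, where $C_0=1+2\max(\alpha,\beta)$. All estimates are uniform over blocks. Let $\Omega_j$ list the rows and times sampled in column $j$. Let $o_j=(\zeta_j,y_j)$ collect its side observations and observed entries.

Obtain $\mathcal D_{-S}$ from $\mathcal D$ by deleting $\Omega_j$, $o_j$ and any pinned value of $v_j$, for all $j\in S$. The pairs $(v_j,\Omega_j)_{j\in S}$ are independent of $\mathcal D_{-S}$. Write $\hat U,\hat V$ for the posterior means given $\mathcal D$, and $\hat U_{-S},\hat V_{-S}$ for those given $\mathcal D_{-S}$.

**Lemma C.1.** *Let $W$ collect all $u_i$ and all $v_j$ with $j\notin S$. Then*
$$\mathbb E\|\operatorname{Cov}(W\mid\mathcal D_{-S})\|_F^2\le Cnr,\qquad\mathbb E\|\hat U-\hat U_{-S}\|_F^2+\mathbb E\|\hat V-\hat V_{-S}\|_F^2\le Cr^2.$$

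*Proof.* Rescale the time-$t$ coordinates of $W$ by $\sqrt{\nu_t}$, which affects only constants. Integrating the second identity in (F1) over $[\delta,2\delta]$ proves the first bound.

Let $E=(v_j,\Omega_j,o_j)_{j\in S}$ and $\phi(\lambda)=I(W;E\mid\mathcal D_{-S})$. Conditional independence and (F1) give $0\le\phi\le I(W;E)\le Cr^2$. Moreover, $-2\phi'(\lambda)$ is the decrease in the mean squared error of $W$ when $E$ is added to $\mathcal D_{-S}$.

The data $\mathcal D$ lie between $\mathcal D_{-S}$ and $(\mathcal D_{-S},E)$. This decrease is therefore at least $\mathbb E[\|\hat W-\hat W_{-S}\|^2\mid\lambda]$. Integrate over $\lambda$. The columns in $S$ contribute a further $O(r^2)$. ∎

*A Gaussian model for one column.* Fix vectors $\mu=(\mu_i^t)$ in $\mathbb R^r$ and a list $\Omega=((i_a,t_a))_a$. Put $\mu_a=e_{t_a}\otimes\mu_{i_a}^{t_a}$. Let $\mathbb Q_{\mu,\Omega}$ be the law under which $(v_j,\zeta_j)$ has its true distribution and, independently over $a$,
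$$y_a=\langle\mu_a,v_j\rangle/\sqrt r+\mathcal N(0,\omega_a),\qquad\omega_a=\sigma^2+\kappa_V(t_a)\big(\kappa_U(t_a)-\|\mu_a\|^2/r\big)_+.$$
With $\mathbf K=K_V\otimes I_r$ and $\Lambda=\lambda\operatorname{diag}(\nu_t)\otimes I_r$, set
$$\mathcal G_V(H)=\mathbf K^{1/2}\big(I+\mathbf K^{1/2}(\Lambda+H)\mathbf K^{1/2}\big)^{-1}\mathbf K^{1/2},\qquad G_V(\mu,\Omega)=\mathcal G_V\Big(\sum_a\frac{\mu_a\mu_a^T}{r\omega_a}\Big).$$
Under $\mathbb Q_{\mu,\Omega}$, the posterior of $v_j$ is Gaussian with covariance $G_V$, and its mean has law $\mathcal N(0,\mathbf K-G_V)$.

For $H,H'\succeq0$ we have $0\preceq\mathcal G(H)\preceq\mathbf K$, $\mathcal G(H)H\mathcal G(H)\preceq\mathcal G(H)$, and
$$\mathcal G(H)-\mathcal G(H')=\mathcal G(H)(H'-H)\mathcal G(H'). \tag{8}$$
The map $\mu_a\mapsto\mu_a/\sqrt{\omega_a}$ is $C$-Lipschitz. Write $H=B^TB$ and $H'-H=(B'-B)^TB'+B^T(B'-B)$, and note that $\|B\mathcal G(H)\|\le C$. Then (8) gives
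$$\|G_V(\mu,\Omega)-G_V(\mu',\Omega)\|_F^2\le\frac Cr\sum_a\|\mu_a-\mu_a'\|^2. \tag{9}$$
Adding a point to $\Omega$ changes $G_V$ by a rank-one matrix of bounded norm. For $\Omega$ distributed as $\Omega_j$ and any fixed matrix $N$, (F3) therefore gives
$$\operatorname{Var}_\Omega\operatorname{tr}(NG_V(\mu,\Omega))\le Cr\|N\|^2. \tag{10}$$

**Lemma C.2.** *For $j\in S$,*
$$\mathbb E\,\mathrm{KL}\big(\operatorname{Law}(v_j,o_j\mid\mathcal D_{-j},\Omega_j)\,\big\|\,\mathbb Q_{\hat U_{-S},\Omega_j}\big)=o(r).$$

*Proof.* By the chain rule, the left side equals
$$\mathbb E\sum_aI(y_a;y_{<a}\mid v_j,\mathcal D_{-j})+\mathbb E\sum_a\mathrm{KL}\big(\operatorname{Law}(y_a\mid v_j,\mathcal D_{-j})\,\|\,\mathbb Q(y_a\mid v_j)\big). \tag{11}$$

*First sum.* Consider a fresh observation of column $j$ at time $t$ and a uniform row. Let $h_t(l)$ be its entropy given its position, $v_j$ and $\mathcal D_{-j}$, when there are $l$ row pins. This sequence is nonincreasing, and it lies in an interval of length $\frac12\log(1+\kappa(t)/\sigma^2)$.

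Condition on the number $k$ of observations in column $j$ and on their times. Revealing $u_{i_1},\dots,u_{i_{a-1}}$ amounts to $a-1$ further pins. By data processing and telescoping, the $a$th term is at most
$$\mathbb E[h_{t_a}(M)-h_{t_a}(M+a-1)]\le Ck/M_0.$$
The first sum is thus $O(r^2/M_0)=o(r)$.

*Second sum.* Fix $t$ and take $i$ uniform. Write $u=u_i^t$ and $v=v_j^t$, and let $\mu$ be the corresponding vector of $\hat U_{-S}$. By joint convexity, adding $\mathcal N(0,\sigma^2)$ noise to two laws leaves a divergence of at most $W_2^2/(2\sigma^2)$. It suffices to prove
$$\mathbb E\,W_2^2\Big(\operatorname{Law}\big(\langle u,v\rangle/\sqrt r\mid v,\mathcal D_{-j}\big),\ \mathcal N\big(\langle\mu,v\rangle/\sqrt r,\ \kappa_Vw\big)\Big)\to0, \tag{12}$$
where $w=(\kappa_U-\|\mu\|^2/r)_+$.

By Lemma C.1, $\mu$ differs from $\mathbb E[u\mid\mathcal D_{-j}]$ by $o(r)$ in mean square, and $v$ is independent of both. We may thus assume that $\mu=\mathbb E[u\mid\mathcal D_{-j}]$.

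Let $e=u-\mu$, let $\Sigma$ be its conditional covariance, and let $e'$ be a conditionally independent copy. Lemma C.1 gives
$$\mathbb E\langle e,e'\rangle^2=\mathbb E\|\Sigma\|_F^2\le Cr,\qquad\mathbb E|\langle e,\mu\rangle|\le\mathbb E\big[\|\Sigma\|_F^{1/2}\|\mu\|\big]\le Cr^{3/4}.$$
Since $\|e\|^2=\|u\|^2-\|\mu\|^2-2\langle e,\mu\rangle$, it follows that $\|e\|^2/r-w\to0$ and $\|e-e'\|^2/r-2w\to0$ in $L^1$.

Let $\varphi$ be the characteristic function of $\langle e,v\rangle/\sqrt r$ given $v$ and $\mathcal D_{-j}$. Conditionally on $\mathcal D_{-j}$,
$$\mathbb E_v\varphi(s)=\mathbb E\exp\Big(-\frac{\kappa_Vs^2\|e\|^2}{2r}\Big),\qquad\mathbb E_v|\varphi(s)|^2=\mathbb E\exp\Big(-\frac{\kappa_Vs^2\|e-e'\|^2}{2r}\Big).$$
Hence $\varphi(s)-\exp(-\kappa_Vws^2/2)\to0$ in $L^2$ for each $s$. The second moment also satisfies $v^T\Sigma v/r-\kappa_Vw\to0$ in $L^1$.

Convergence of second moments, together with convergence of characteristic functions at rational points, implies convergence in $W_2$. As $w$ is bounded, a subsequence argument shows that the distance in (12) tends to zero in probability. Its square is at most $v^T\Sigma v/r+\kappa_Vw$, which is uniformly integrable. This proves (12). ∎

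**Lemma C.3.** *There are vectors $(\xi_j)_{j\in S}$ with $\mathbb E\sum_{j\in S}\|\hat v_j-\xi_j\|^2=o(r^2)$ which, given $\mathcal D_{-S}$ and $(\Omega_j)_{j\in S}$, are independent with laws $\mathcal N(0,\mathbf K-G_V(\hat U_{-S},\Omega_j))$.*

*Proof.* Let $\tilde v_j$ be the posterior mean of the Gaussian model, evaluated at the true $o_j$. Split the divergence in Lemma C.2 into that of $o_j$ and that of $v_j$ given $o_j$. Both are $o(r)$. The second, with (F2), gives $\mathbb E\|\hat v_j-\tilde v_j\|^2=o(r)$. Here the event that $j$ is pinned contributes $O(rM_0/n)=o(r)$.

Now consider the joint law of $(o_j)_{j\in S}$ given $\mathcal D_{-S}$ and the $\Omega_j$. Expand its divergence from the product of the Gaussian laws by the chain rule. By convexity, the $j$th term only increases if we condition on all of $\mathcal D_{-j}$. The total is therefore $o(r^2)$. Data processing gives the same bound for $(\tilde v_j)_{j\in S}$, and (F2) supplies the coupling. ∎

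Given only $\mathcal D_{-S}$, the $\xi_j$ are i.i.d. The Gaussian variance formula and (10) give
$$\operatorname{Var}(\xi_j^TN\xi_j\mid\mathcal D_{-S})\le Cr\|N\|^2. \tag{13}$$

Define $r\times r$ matrices
$$P_t=\kappa_U(t)I-\mathbb E_\Omega[G_U(\hat V,\Omega)]_{tt},\qquad Q_t=\kappa_V(t)I-\mathbb E_\Omega[G_V(\hat U,\Omega)]_{tt},$$
where $\Omega$ is a fresh sampling list for one row or one column. A prime will mark a quantity computed from $\hat U_{-S},\hat V_{-S}$ instead. Thus $\xi_j^t$ has conditional covariance $Q_t'$.

Write $A\approx B$ when $\mathbb E\|A-B\|_F^2=o(r)$. By (9) and Lemma C.1, $P_t'\approx P_t$ and $Q_t'\approx Q_t$, and the same holds for the full matrices $\mathbb E_\Omega G$.

**Lemma C.4.** *We have $P_t\approx p_\lambda(t)I$ and $Q_t\approx q_\lambda(t)I$.*

*Proof.* Take a fresh row list $\Omega$ and put
$$G=G_U(\hat V,\Omega),\qquad\Gamma_t=\sigma^2+\kappa(t)-\frac{\operatorname{tr}(P_tQ_t)}r,\qquad H_0=\bigoplus_t\frac{\alpha\nu_tQ_t}{\Gamma_t},\qquad G_0=\mathcal G_U(H_0).$$
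Note that $\Gamma_t\ge\sigma^2$. We first show that $R=\mathbb E_\Omega G-G_0\approx0$.

Delete repeated columns from $\Omega$, and delete the whole list if it is longer than $C_0r$. This removes $o(r)$ points in expectation. The remaining columns form a block $S$. Conditionally on $\Omega$, apply Lemma C.3, and let $\tilde G$ be the matrix built from the remaining points with the vectors $\xi_a=e_{t_a}\otimes\xi_{j_a}^{t_a}$. By (9) and the rank-one bound, $\tilde G\approx G$.

All these matrices have bounded operator norm, so
$$\mathbb E\|R\|_F^2=\mathbb E\operatorname{tr}[(G-G_0)R]=\mathbb E\operatorname{tr}[(\tilde G-G_0')R']+o(r).$$
Let $N=G_0'R'$, and let $\tilde G_a$ be $\tilde G$ with point $a$ removed. By (8) and the Sherman–Morrison formula,
$$\operatorname{tr}[(\tilde G-G_0')R']=\operatorname{tr}(N\tilde GH_0')-\sum_a\frac{\xi_a^TN\tilde G_a\xi_a/r}{\omega_a+\xi_a^T\tilde G_a\xi_a/r}. \tag{14}$$

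Given $\Omega$ and $\mathcal D_{-S}$, the matrix $N$ is fixed and $\xi_a$ is independent of $\tilde G_a$. Apply (13), then replace $\tilde G_a$ by $\tilde G$ using the rank-one bound. For $t_a=t$, up to errors $O(r^{-1/2})$ in $L^2$, the numerator and denominator become
$$\frac1r\operatorname{tr}\big[N\tilde G(e_te_t^T\otimes Q_t')\big]\qquad\text{and}\qquad\sigma^2+\kappa(t)-\frac1r\operatorname{tr}\big[(\kappa_U(t)I-\tilde G_{tt})Q_t'\big].$$

In the denominator, replace $\tilde G$ by $G$ and $Q_t'$ by $Q_t$, and apply (10) conditionally on $\mathcal D$. The result is $\Gamma_t+o(1)=\Gamma_t'+o(1)$ in $L^2$. All denominators are at least $\sigma^2$, and the number of terms with $t_a=t$, divided by $r$, tends to $\alpha\nu_t$ in $L^1$. The sum in (14) is therefore $\operatorname{tr}(N\tilde GH_0')+o(r)$ in $L^1$. Hence $R\approx0$.

Taking diagonal blocks, and repeating the argument for columns, gives $(P,Q)\approx\Psi(P,Q)$. Here the first component of $\Psi$ is $(\kappa_U(t)I-[G_0]_{tt})_t$, and the second is its counterpart for $V$.

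The map $\Psi$ preserves the set $0\preceq P_t\preceq\kappa_U(t)I$, $0\preceq Q_t\preceq\kappa_V(t)I$. On this set it is monotone in the semidefinite order and, by (8), $C$-Lipschitz in Frobenius norm. On multiples of the identity it acts as $\Phi_\lambda$.

For each fixed $k$ we thus have $(P,Q)\approx\Psi^k(P,Q)$. The right side lies between the multiples of the identity given by $\Phi_\lambda^k(0)$ and $\Phi_\lambda^k(\kappa_U,\kappa_V)$. Both converge to $(p_\lambda,q_\lambda)$ by Appendix A. Dominated convergence in $\lambda$ finishes the proof. ∎

*The error of the posterior mean.* Fix $t$ and omit it from the notation. We have
$$\mathbb E[X_{ij}\mid\mathcal D]=\big(\langle\hat u_i,\hat v_j\rangle+\operatorname{tr}\operatorname{Cov}(u_i,v_j\mid\mathcal D)\big)/\sqrt r.$$
Since $(\operatorname{tr}A)^2\le r\|A\|_F^2$, Lemma C.1 shows that the covariance term has mean square $O(r/n)$ on average over $i,j$. By exchangeability, it remains to evaluate $\mathbb E\|\hat U\hat V_S^T\|_F^2/(n_1r^2)$ for a block of size $r$.

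Let $\Xi$ have rows $\xi_j^t$. Each of $\hat U,\hat U_{-S},\hat V_S,\Xi$ is a conditional expectation of an i.i.d. Gaussian matrix; for $\Xi$, add independent Gaussian rows with the missing covariances. By Jensen's inequality, their operator norms are $O(\sqrt n)$ for the first two and $O(\sqrt r)$ for the last two, in every $L^k$.

Lemmas C.1 and C.3 now give $\|\hat U\hat V_S^T-\hat U_{-S}\Xi^T\|_F=o(r\sqrt n)$ in probability, and hence in $L^2$. Thus, by Lemma C.4,
$$\frac{\mathbb E\|\hat U\hat V_S^T\|_F^2}{n_1r^2}=\frac{\mathbb E\operatorname{tr}(\hat U_{-S}Q'\hat U_{-S}^T)}{n_1r}+o(1)=\frac{\mathbb E[q_\lambda\|\hat U\|_F^2]}{n_1r}+o(1).$$
Exchangeability and Lemmas C.3 and C.4, applied to a block of $r$ rows, show that this is $\mathbb E[p_\lambda q_\lambda]+o(1)$. Subtracting from $\mathbb EX_{ij}^2=\kappa$ proves Lemma B.1. ∎

## D Proof of Corollaries 3.3–3.5

*Corollary 3.3.* Since $K_U=1$, the operator $T_U$ maps onto the constants, which gives the formula for $\varrho$. For $s\le t$, the integrand is $\theta(s)\theta(t)\kappa(s)/\kappa(t)\le\theta(1)^2$. Hence $g\le d$.

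Also $\theta(s)/\theta(1)\ge\kappa(s)/\kappa(1)\ge s$, so the integrand is at least $\theta(1)^2(\kappa(s)/\kappa(1))^2\ge\theta(1)^2s^2$. The integral of $\min(s,t)^2$ equals $\frac{d^2-d+1}{6d(d-1)}$ on the grid and $\frac16$ for the uniform measure. Hence $g\ge d/\sqrt6$.

For the uniform measure and $\gamma_1\to\infty$, dominated convergence gives $\varrho\to\iint\min(s,t)/\max(s,t)\,ds\,dt=\frac12$, while $\theta(1)\to1$. ∎

*Corollary 3.4.* Here $\chi=1/\alpha+d/\beta$, and we may restrict (3) to the grid. By (4),
$$O_U[h]=\int h\,d\nu,\qquad\kappa h/d\le O_V[h]\le\kappa h/d+C.$$
For the last bound, $K_V$ is nonsingular on the grid, so $w$ can be chosen orthogonal to the vectors representing all other times.

Suppose $\chi<1$. Put $\eta=\sigma^2/\gamma_0$ and $b=(1-(1+\eta)\chi)/\eta$, which is positive for small $\sigma$. At $x=(\alpha b,\beta b/d)$, in either order of the coordinates,
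$$\frac1{\kappa\psi}\le\eta+\frac{(1+\eta)\chi}b=\frac1b.$$
Thus $\Phi_0(x)\ge x$, so $x_*\ge x$ and $\mathcal E(1)\le\kappa(1)\chi/b=O(\sigma^2)$.

Suppose $\chi>1$. At the largest fixed point, let $b$ be the least number with $1+x_1\le\alpha b$ and $1+x_2\le\beta b/d$ on the grid. Then $\kappa\psi\le b/\chi$ in either order, and the fixed point equations give $b\le b/\chi+C$. So $b$ is bounded independently of $\sigma$, and $\mathcal E(1)\ge\kappa(1)/(\alpha b)$. ∎

*Corollary 3.5.* Here $\theta=1/(1+\sigma^2)$. The operators $A=T_U/(\theta\tau_U)$ and $B=T_V/(\theta\tau_V)$ are positive semidefinite contractions on $L^2[0,1]$, and $\langle1,A1\rangle,\langle1,B1\rangle\to1$. Hence $A^{1/2}1\to1$ and $B^{1/2}1\to1$. The nonzero spectrum of $AB$ is the same on $L^2$ as on $C[0,1]$. Therefore $\varrho/(\theta^2\tau_U\tau_V)=\|B^{1/2}A^{1/2}\|^2\to1$. ∎

## E Proof of Theorem 4.1

Take $\sigma\le1$. The constants $c,C>0$ below do not depend on $\sigma$ or the weights. Put $e^t=y^t-\mathcal A^t(X^d)$ and $\alpha_0=\alpha/d<1$. Let $w_s>0$ be the largest of $w_1,\dots,w_{d-1}$. Let $\ell$ be the minimum of $\|\mathcal A^d(X)-y^d\|^2$ over all matrices, and set
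$$\mathcal L_0=w_d\ell+\sum_{t<d}w_t\|e^t\|^2.$$
We construct a matrix with objective well below $\mathcal L_0$, then show that no rank-$r$ matrix near $X^d$ does as well.

Let $k_*$ be the largest number of times that any entry is sampled. Since $r\le\sqrt n$, we have $\mathbb P(k_*\ge k)\le n^2(C/\sqrt n)^k$. Thus $k_*$ has bounded moments, and $k_*\le4$ with probability tending to one.

*A competitor.* Fix a row $i$. Let $e_t$ be its part of $e^t$, and let $B_t$ have a row $(v_j^d)^T/\sqrt r$ for each of its observations $(i,j)$ in batch $t$. Replacing $u_i$ by $u_i+h$ in $X^d$ gives this row the loss $\sum_tw_t\|B_th-e_t\|^2$. Let $\Pi$ be the orthogonal projection onto $\ker B_d$.

On $\{k_*\le4\}$, binomial and Gaussian concentration give the following, outside an event of probability $Ce^{-cr}$.

- Each batch has at most $(1+\alpha_0)r/2$ observations in the row, so $\operatorname{rank}\Pi\ge cr$.
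- At least $cr$ distinct columns appear in batch $s$ and not in batch $d$. Their vectors are independent of $\Pi$, so $\|B_s\Pi\|_F^2\ge cr$.
- $\|B_t\|\le C$ and $\|B_d^+\|\le C$, where $B_d^+$ is the pseudoinverse.
- $r/2\le\|u_i\|^2\le2r$, $\|e_t\|\le C\sqrt r$ and $\|e_d\|\le C\sigma\sqrt r$.

Let $g=\Pi\sum_{t<d}(w_t/w_s)B_t^Te_t$. Condition on the positions, the noise, $U$, and all $V^t$ with $t\ne s$. The entries of $V^s$ remain independent Gaussians with a fixed positive variance. Therefore $g$ is Gaussian, and by the bounds on $B_s$ and $u_i$ its covariance has trace at least $cr$ and norm at most $C$. So $\|g\|^2\ge cr$ outside a further event of probability $Ce^{-cr}$.

Take $h=B_d^+e_d+\eta g$ for a small constant $\eta$. The distinct rows of $B_d$ are linearly independent, so $h$ attains the smallest possible loss in batch $d$. The weighted loss in the other batches differs from its value at $h=0$ by at most
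$$w_s\big(-2\eta\|g\|^2+C\eta^2\|g\|^2+C\sigma r\big)\le-cw_sr$$
when $\sigma\le\sigma_0$. Since $r\ge\log^2n$, a union bound over rows shows that, with probability tending to one,
$$\min_{U'}\mathcal L(U'(V^d)^T)\le\mathcal L_0-cw_snr. \tag{15}$$

*Matrices near $X^d$.* If $X=X^d+\Delta$ has rank at most $r$, then $\Delta$ has rank at most $2r$. Expanding the squares gives
$$\mathcal L(X)\ge\mathcal L_0-2w_s\sqrt{2r}\,\|\Delta\|_F\sum_{t<d}\|\mathcal A^{t*}e^t\|. \tag{16}$$

We claim that $\mathbb E\|\mathcal A^{t*}e^t\|\le C\sqrt r$. Given the factors, this matrix is a sum of i.i.d. terms. Its mean $m_0(X^t-X^d)/(n_1n_2)$ has expected norm $O(\sqrt r)$.

By Gaussian symmetrization, the centered part has expected norm at most $C$ times that of a matrix with independent $\mathcal N(0,b_{ij}^2)$ entries. Here $b_{ij}^2$ is the sum of $(e_a^t)^2$ over the observations at $(i,j)$. By [2], given $b$, that matrix has expected norm at most
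$$C\Big(\max_i\|b_{i:}\|+\max_j\|b_{:j}\|+\sqrt{\log n}\,\max_{i,j}b_{ij}\Big).$$

Given the positions and $U$, the residuals in row $i$ are centered Gaussian with covariance of norm at most $Ck_*(1+\|u_i\|^2/r)$. The same holds for column $j$ given the positions and $V$, with $v_j^t-v_j^d$ in place of $u_i$. The maxima of these norms have bounded moments, and the largest row or column count is $O(r)$ in every $L^k$. Gaussian concentration bounds the expectation of the last display by $C(\sqrt r+\log n)\le C\sqrt r$. This proves the claim.

By Markov's inequality, the sum in (16) is at most $C\sqrt r$ with probability at least $0.95$. Comparing (15) with (16) gives $\|\Delta\|_F\ge cn$. ∎
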